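\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TV}{\mathrm{TV}}

\title{Averaging Hazards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the representer theorem of Liu, Smola,
Soska, Wang, Zheng and Zhou for additive hazard regression with a total
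variation penalty. The theorem says that the optimal coefficient functions can
be taken piecewise constant, with knots determined by the data. We replace each
coefficient by its means between consecutive knots and write all of these means
as integrals over one common parameter. This single identity controls the
penalty, the nonnegativity constraint and the monotonicity constraint, and no
spline theory is needed. The original statement also asserts that an optimum
exists. We show that this assertion can fail, and we prove it under a condition
on the data that is necessary and sufficient. The conclusion of the theorem is
thereby established on every data set for which it is true.
\end{abstract}

\tableofcontents

\section{Introduction}

A blacklist tells us that a website was compromised at some point between two
inspections. It does not tell us when, or through which piece of software. Liu
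et al.~\cite{liu} approach both questions by letting each feature of a site
contribute to its hazard rate through a coefficient that varies over time. They
estimate these coefficients by maximum likelihood with a total variation (TV)
penalty.

Their estimator is defined by an optimization over functions. It can be computed
because of a representer theorem \cite[Section~3.2]{liu}, which also appears in
\cite{liushort}: step functions suffice, with jumps only at censoring boundaries
and at changes of the features. The proof in \cite{liu} restates the problem in
terms of cumulative coefficients and cites a spline interpolation theorem for
the main inequality. It then checks that the interpolant satisfies the restated
constraints, and differentiates to return to the original problem.

In this paper we work with the coefficients themselves. Sampling a function at
an increasing sequence of times cannot increase its variation, make it negative
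or destroy its monotonicity. Its means over consecutive intervals are an average
of such samples, so they have the same three properties. The likelihood depends
only on these means, and the theorem follows. The complete argument consists of
Lemma~\ref{lem:mean} and one paragraph in the appendix, and it cites no other
result.

One correction is needed. The theorem in \cite{liu} states that an optimal
solution exists, while its proof starts from one. Without a further hypothesis
there may be none (Example~\ref{ex:none}). We settle this point separately in
Proposition~\ref{prop:exist}, which has no counterpart in the original proof.

\paragraph{Related work.}
The result cited in \cite{liu} is that piecewise linear interpolation minimizes
the total variation of the derivative. It is due to Koenker, Ng and Portnoy
\cite[Theorem~1]{knp} and Mammen and van de Geer \cite[Proposition~7]{mvdg}. Our
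step function is the slope of that interpolant, so the inequality in
Lemma~\ref{lem:mean} is known. The classical short argument for it uses the mean
value theorem to find, in each interval, a point where the function equals its
mean. A function with jumps need not have such a point, so a further step is
required in the present setting. The closest direct argument we know is that of
Cristoferi \cite[Theorem~3.1]{cristoferi} for TV denoising. He replaces a
function by its mean on one interval, using a good representative, its one-sided
limits and three cases for the position of the mean. Kirisits, Setterqvist and
Scherzer \cite{kss} and Debarre et al.~\cite{debarre} obtain related results by
duality.

Compared with these arguments, ours treats all intervals at once and uses no
derivatives, one-sided limits, case distinctions or dual problem. The device is
borrowed. Sampling every cell of a grid at the same relative position is the
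idea of Glimm's random choice scheme \cite{glimm}, and averaging over that
position gives the cell means of Godunov's scheme; see Lucier \cite{lucier} for
both. As far as we recall, the same substitution on a uniform grid is used to
show that Kantorovich polynomials diminish variation \cite{bbsv}. What we add is
the observation that, on the grid given by the data, it proves the representer
theorem together with its constraints.

Finally, the failure of existence is analogous to separation in logistic
regression \cite{aa}. Our criterion is an explicit form, for this model, of the
usual condition on directions of recession \cite[Section~27]{rockafellar}. We
prove it directly by a standard truncation.

\section{Background}

We recall the two ingredients of the estimator, the censored likelihood and the
penalty.

\subsection{Hazard Regression}

Sites $i=1,\dots,n$ are observed during $[0,T]$. Site $i$ has features
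$x_{i1},\dots,x_{id}:[0,T]\to[0,\infty)$, each piecewise constant with finitely
many change points, and we set $x_{i0}\equiv1$ for the baseline. Features enter
only through integrals, so we may take them to be right-continuous. Given
coefficient functions $w=(w_0,\dots,w_d)$, the hazard rate of site $i$ is
\[
\lambda_i(t)=\sum_{j=0}^d x_{ij}(t)\,w_j(t).
\]
Site $i$ is known to have survived until time $t_i\in[0,T]$. If it belongs to
the set $\cB$ of blacklisted sites, it is \emph{interval censored}: it was
hacked during $[t_i,T_i)$, where $t_i<T_i\le T$. Otherwise it is \emph{right
censored} at $t_i$ (in \cite{liu}, $t_i=T$ for these sites). Put
\[
A_i(w)=\int_0^{t_i}\lambda_i(t)\,dt
\qquad\text{and, for } i\in\cB,\qquad
B_i(w)=\int_{t_i}^{T_i}\lambda_i(t)\,dt .
\]
A right censored observation has probability $e^{-A_i}$, and an interval
censored one has probability $e^{-A_i}-e^{-A_i-B_i}$. The negative
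log-likelihood is therefore
\begin{equation}\label{eq:loss}
\cL(w)=\sum_{i=1}^n A_i(w)+\sum_{i\in\cB}\phi\bigl(B_i(w)\bigr),
\qquad \phi(s)=-\log(1-e^{-s}).
\end{equation}
With $\phi(0)=\infty$ and $\phi(\infty)=0$, the map
$\phi:[0,\infty]\to[0,\infty]$ is continuous and strictly decreasing.

\subsection{Total Variation}

The total variation of $f:[0,T]\to\R$ is
\begin{equation}\label{eq:tv}
\TV(f)=\sup\Bigl\{\,\sum_{k=1}^{m-1}|f(p_{k+1})-f(p_k)| \;:\;
m\ge1,\ 0\le p_1<\dots<p_m\le T\Bigr\}.
\end{equation}
A grid $0=\tau_0<\dots<\tau_m=T$ has \emph{cells} $[\tau_{k-1},\tau_k)$,
$k=1,\dots,m$. Write $s_\tau(t)=1(t\ge\tau)$. The \emph{step function} with
values $f_1,\dots,f_m$ on these cells, and value $f_m$ at $T$, is
\begin{equation}\label{eq:step}
f_1\,s_0+\sum_{k=1}^{m-1}(f_{k+1}-f_k)\,s_{\tau_k}.
\end{equation}
Its total variation is $\sum_{k=1}^{m-1}|f_{k+1}-f_k|$.

\section{Averaging Hazards}

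We now state the optimization problem, reduce it to step functions, and determine
when it has a solution.

\subsection{Variational maximum likelihood}

Fix $\gamma\ge0$ and $M\subseteq\{0,\dots,d\}$. We call $w$ \emph{feasible} if
every $w_j:[0,T]\to\R$ is nonnegative and integrable, and $w_j$ is nondecreasing
for each $j\in M$. The problem of \cite{liu} is
\begin{equation}\label{eq:problem}
\operatorname*{minimize}_{w\text{ feasible}}\quad
F(w):=\cL(w)+\gamma\sum_{j=0}^d\TV(w_j),
\end{equation}
where the penalty is omitted if $\gamma=0$. The standard model has
$M=\emptyset$. The other choices of $M$ give the monotone model, with or without
a monotone baseline, and all mixed models. Integrability is implicit in
\cite{liu}, and Remark~\ref{rem:int} shows that nothing is lost by requiring it.

\subsection{Variational characterization}

Given a grid and an integrable $f:[0,T]\to\R$, let $\bar f$ be the step function
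whose value $f_k$ on the $k$th cell is the mean of $f$ over that cell.

\begin{lemma}\label{lem:mean}
If $f$ is nonnegative, so is $\bar f$. If $f$ is nondecreasing, so is $\bar f$.
In all cases, $\TV(\bar f)\le\TV(f)$.
\end{lemma}

\begin{proof}
For $0<u<1$ let $p_k(u)=(1-u)\tau_{k-1}+u\tau_k$. Then
\[
p_1(u)<\dots<p_m(u)
\qquad\text{and}\qquad
f_k=\int_0^1 f\bigl(p_k(u)\bigr)\,du .
\]
This gives the first two claims. It also gives
\[
\TV(\bar f)=\sum_{k=1}^{m-1}|f_{k+1}-f_k|
\le\int_0^1\sum_{k=1}^{m-1}
\bigl|f\bigl(p_{k+1}(u)\bigr)-f\bigl(p_k(u)\bigr)\bigr|\,du
\le\TV(f),
\]
since for each $u$ the integrand is one of the sums in \eqref{eq:tv}.
\end{proof}

Let $\cT_j$ be the grid formed by $0$, $T$, all censoring boundaries $t_i$ and
$T_i$, and the change points of $x_{1j},\dots,x_{nj}$. For feasible $w$, let
$\bar w=(\bar w_0,\dots,\bar w_d)$, where $w_j$ is averaged over the cells of
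$\cT_j$.

\begin{theorem}[Representer Theorem]\label{thm:rep}
Let the observations be right censored or interval censored, and let the
features be nonnegative and piecewise constant with finitely many change points.
For every $\gamma\ge0$, every $M$ and every feasible $w$, the average $\bar w$
is feasible, satisfies $F(\bar w)\le F(w)$, and has the form
\begin{equation}\label{eq:rep}
\bar w_j(t)=\sum_{\tau\in\cT_j}c^{(j)}_\tau s_\tau(t),
\qquad c^{(j)}\in\R^{|\cT_j|},\quad j=0,\dots,d.
\end{equation}
In particular, whenever Problem~\eqref{eq:problem} has an optimal solution, it
has one of the form \eqref{eq:rep}.
\end{theorem}

Given the lemma, it remains only to note that averaging leaves $\cL$ unchanged.
We do so in the appendix. To use one knot set for all features, take
$\cT=\bigcup_j\cT_j$ and pad the vectors $c^{(j)}$ with zeros.

The theorem applies to every feasible $w$. Hence \eqref{eq:problem} and the
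finite dimensional fused lasso problem solved in \cite{liu} have the same
infimum, whether or not it is attained.

\begin{remark}[Fewer knots for sparse features]
The proof needs only that the functions $x_{ij}1_{[0,t_i)}$ and, for $i\in\cB$,
$x_{ij}1_{[t_i,T_i)}$ be constant on the cells used for $w_j$. A site that never
carries feature $j$ therefore need not contribute any knot to $w_j$.
\end{remark}

\begin{remark}[Integrability]\label{rem:int}
A real function on $[0,T]$ that is monotone or has finite variation is bounded
and measurable. So integrability can be a restriction only when $\gamma=0$. In
that case one could also admit nonnegative measurable coefficients with infinite
integrals. For such a $w$, the truncations $\min(w,N)$ are feasible, and
$\cL(\min(w,N))\to\cL(w)$ as $N\to\infty$ by monotone convergence and the
continuity of $\phi$. The infimum is thus unchanged, and so is the set of
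optimal solutions of the form \eqref{eq:rep}.
\end{remark}

\subsection{Existence of a solution}

The hypotheses of Theorem~\ref{thm:rep}, which are those of \cite{liu}, do not
guarantee that the infimum is attained.

\begin{example}\label{ex:none}
Let $T=2$, $d=1$ and $n=2$. Site $1$ has $x_{11}\equiv0$ and survives until time
$2$. Site $2$ has $x_{21}(t)=1(t\ge1)$ and is hacked during $[1,2)$. For every
feasible $w$,
\[
F(w)\ge\cL(w)=\int_0^2w_0+\int_0^1w_0+\phi\Bigl(\int_1^2(w_0+w_1)\Bigr)>0 .
\]
The constants $w=(0,c)$ are feasible and give $F(w)=\phi(c)$, which tends to $0$
as $c\to\infty$. So there is no optimal solution, for any $\gamma$ or $M$.
\end{example}

The feature in this example is never seen on a site known to be intact, so
nothing holds its coefficient down. The following definition describes this
obstruction in general.

\begin{definition}[Anchored cells]
Fix $j\in\{0,\dots,d\}$. A cell $I$ of $\cT_j$ is \emph{clean} if some site $i$
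has $x_{ij}>0$ on $I$ and $I\subseteq[0,t_i)$. It is \emph{suspect} if some site
$i\in\cB$ has $x_{ij}>0$ on $I$ and $I\subseteq[t_i,T_i)$. A cell may be both or
neither. Let $R_j(I)$ consist of
\[
\begin{cases}
\text{all cells of }\cT_j & \text{if }\gamma>0,\\
I\text{ and all later cells of }\cT_j & \text{if }\gamma=0\text{ and }j\in M,\\
I\text{ alone} & \text{if }\gamma=0\text{ and }j\notin M.
\end{cases}
\]
We call $I$ \emph{anchored} if $R_j(I)$ contains a clean cell.
\end{definition}

\begin{proposition}[Existence]\label{prop:exist}
Problem~\eqref{eq:problem} has an optimal solution, and hence one of the form
\eqref{eq:rep}, if and only if every suspect cell of every $\cT_j$ is anchored.
\end{proposition}

The proof is in the appendix. For $\gamma>0$ the condition is simple to state:
each feature (including the baseline) that is present on some site during its
hacking interval must also be present, at some time, on a site then known to be
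intact. This holds, for instance, when the features do not change over time and
all $t_i>0$.

\section{Conclusion}

The representer theorem of \cite{liu} follows from two facts. The censored
likelihood sees each coefficient only through its cell means, and cell means are
averages of samples taken in increasing order. The same few lines cover the
standard, monotone and mixed models, with or without a penalty. Existence of an
optimum is a separate question, and it can be decided from the data before any
model is fitted.

\appendix
\section{Proofs of technical results}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
On a cell $I$ of $\cT_j$ every $x_{ij}$ is constant, so
$\int_I x_{ij}\bar w_j=\int_I x_{ij}w_j$. The intervals $[0,t_i)$ and
$[t_i,T_i)$ are unions of such cells. Summing over cells and over $j$ gives
$A_i(\bar w)=A_i(w)$ and $B_i(\bar w)=B_i(w)$, hence $\cL(\bar w)=\cL(w)$. By
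Lemma~\ref{lem:mean}, $\bar w$ is feasible and its penalty is at most that of
$w$. By \eqref{eq:step}, it has the form \eqref{eq:rep}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
The constant $w^\circ=(1,0,\dots,0)$ is feasible. Its objective value $F_0$ is
finite, because $B_i(w^\circ)=T_i-t_i>0$ for all $i\in\cB$.

\emph{Necessity.} Suppose that a suspect cell $I$ of $\cT_j$ is not anchored,
and let $w$ be feasible with $F(w)<\infty$. Add to $w_j$ the step function $v$
that equals $1$ on the cells in $R_j(I)$ and $0$ on the others. The result is
feasible, since $v\ge0$ and $v$ is nondecreasing when $j\in M$. The penalty is
unchanged, since either $\gamma=0$ or $v$ is constant. No $A_i$ changes, since
$R_j(I)$ contains no clean cell. No $B_i$ decreases, and at least one increases
because $I$ is suspect. As $\phi$ is strictly decreasing, $F$ strictly
decreases. So no $w$ is optimal.

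\emph{Sufficiency.} Suppose that all suspect cells are anchored. By
Theorem~\ref{thm:rep}, it is enough to minimize over feasible $w$ of the form
\eqref{eq:rep} with $F(w)\le F_0$, where each $w_j$ is a step function as in
\eqref{eq:step}. Take such a $w$, and write $w_j(I)$ and $x_{ij}(I)$ for the
values on a cell $I$. All terms of $F$ are nonnegative, so each is at most
$F_0$. If $J$ is a clean cell of $\cT_j$, witnessed by site $i$, then
\[
w_j(J)\le\frac{A_i(w)}{|J|\,x_{ij}(J)}\le\frac{F_0}{|J|\,x_{ij}(J)} .
\]
If $J\in R_j(I)$, then $w_j(I)\le w_j(J)$ when $\gamma=0$, and
$w_j(I)\le w_j(J)+\TV(w_j)\le w_j(J)+F_0/\gamma$ when $\gamma>0$. There are
finitely many cells, so some constant $K\ge1$, independent of $w$, bounds every
$w_j$ on all of its anchored cells.

Now replace each $w_j$ by $\min(w_j,K)$. The map $s\mapsto\min(s,K)$ on
$[0,\infty)$ is nonnegative, nondecreasing and $1$-Lipschitz, so feasibility is
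preserved and no total variation increases. The loss $\cL$ depends only on the
values on clean and suspect cells. These cells are all anchored, the clean ones
because $I\in R_j(I)$, so $\cL$ is unchanged.

The infimum in \eqref{eq:problem} therefore equals the infimum over feasible
tuples of step functions on the grids $\cT_j$ with values in $[0,K]$. Their cell
values form a nonempty compact subset of a Euclidean space, on which $F$ is a
continuous map into $[0,\infty]$. Hence the infimum is attained.
\end{proof}

\end{document}
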